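\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{Sharp Noise Thresholds for the Successive Projection Algorithm with Semidefinite Programming Based Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Near-separable nonnegative matrix factorization asks for the $r$ columns of a noisy matrix $\tilde M = WH+N$ that correspond to the columns of $W$. Gillis and Vavasis preconditioned the successive projection algorithm (SPA) with a minimum volume ellipsoid. They proved that it recovers a square matrix $W$ with error $\mathcal{O}(\epsilon\,\kappa(W))$ when the columns of $N$ have norm at most $\epsilon \leq \mathcal{O}(\sigma_{\min}(W)/r^{3/2})$, and they asked whether this dependence on $r$ is optimal. In this paper, we show that the same algorithm has error at most $31\,\epsilon\,\kappa(W)$ for $\epsilon \leq \sigma_{\min}(W)/(100\sqrt r)$. We then determine its worst-case noise threshold, including the leading constant: it is $(1-o(1))\,\sigma_{\min}(W)/\sqrt r$, and no linear preconditioning of SPA does better. When the noise is measured by the spectral norm of $N$, we show that the threshold has order $\sigma_{\min}(W)/r^{3/8}$, whereas the best known guarantee had order $\sigma_{\min}(W)/\sqrt r$. Up to constant factors, both guarantees extend to rectangular $W$.
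\end{abstract}

\section{Introduction}

In nonnegative matrix factorization (NMF), one approximates a data matrix by a product $WH$ of two nonnegative matrices with a small inner dimension $r$. The problem is NP-hard in general~\cite{V09}. Arora et al.~\cite{AGKM} showed that it becomes tractable when every column of $W$ appears among the columns of the data matrix. This condition, called separability, corresponds to anchor words in topic modeling and to pure pixels in hyperspectral unmixing. Real data satisfy it only approximately, so the main question about a separable NMF algorithm is how much noise it tolerates. We answer this question for the preconditioned algorithm of Gillis and Vavasis~\cite{GV15}.

\subsection{Near-Separable NMF}

We use the model of~\cite{GV14,GV15}, in which $W$ need not be nonnegative.

\begin{assumption}[Near-Separable Matrix] \label{ass1}
We have $\tilde M = WH+N \in \mathbb{R}^{m\times n}$, where $W \in \mathbb{R}^{m\times r}$ has rank $r \geq 2$, the matrix $H = [I_r, H']$ is nonnegative with column sums at most one, and $\|N(:,i)\|_2 \leq \epsilon$ for all $i$.
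\end{assumption}

The algorithm receives the columns in an unknown order. We call an index set $\mathcal K$ \emph{$\tau$-pure} if it can be written as $\{j_1,\dots,j_r\}$ with $H(k,j_k) \geq 1-\tau$ for all $k$. In that case
\begin{equation} \label{err}
\|\tilde M(:,j_k) - W(:,k)\|_2 \leq \epsilon + 2\tau \max_l \|W(:,l)\|_2 \quad \text{for all } k .
\end{equation}
In particular, $\tau = \mathcal{O}(\epsilon/\sigma_{\min}(W))$ gives error $\mathcal{O}(\epsilon\,\kappa(W))$, where $\kappa(W) = \sigma_{\max}(W)/\sigma_{\min}(W)$.

\subsection{SPA and its Preconditioning}

The successive projection algorithm (SPA)~\cite{MC01} selects a column of largest $\ell_2$ norm and projects all columns onto its orthogonal complement. It repeats this until $r$ columns are selected or the residual is zero. SPA has error $\mathcal{O}(\epsilon\,\kappa^2(W))$ when $\epsilon \leq \mathcal{O}\big(\sigma_{\min}(W)/(\sqrt r\,\kappa^2(W))\big)$~\cite[Th.~3]{GV14}.

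To remove $\kappa(W)$ from the noise bound when $m=r$, Gillis and Vavasis compute the smallest origin-centered ellipsoid that contains the data:
\begin{equation} \label{SDP}
\max_{A \succ 0} \; \log\det A \quad \text{ such that } \quad \tilde m_i^T A \tilde m_i \leq 1 \ \text{ for } i = 1,\dots,n .
\end{equation}
They factor the optimal solution of this semidefinite program (SDP) as $A^* = Q^TQ$ and run SPA on $Q\tilde M$. We refer to this algorithm as Prec-SPA.

\begin{theorem}[\cite{GV15}] \label{thGV}
Under Assumption~\ref{ass1} with $m=r$ and $\epsilon \leq \mathcal{O}\big(\frac{\sigma_{\min}(W)}{r\sqrt r}\big)$, Prec-SPA recovers the columns of $W$ with error $\mathcal{O}(\epsilon\,\kappa(W))$.
\end{theorem}

The optimality of the dependence on $r$ was left open in~\cite{GV15}. The closest later results are the following.
\begin{itemize}
\item Gillis and Ma~\cite{GM15} extended Theorem~\ref{thGV} to approximate solutions of~\eqref{SDP}, with the same factor $r\sqrt r$.
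\item Mizutani~\cite{M16} treated $m \geq r$, using the singular value decomposition (SVD) to reduce the dimension. He obtained error $(432\,\kappa(W)+4)\|N\|_2$ when $\|N\|_2 \leq \sigma_{\min}(W)/(1225\sqrt r)$. This hypothesis concerns the spectral norm of the whole noise matrix. In terms of $\epsilon$, it yields a tolerance of order $\sigma_{\min}(W)/\sqrt{rn}$.
\item Barbarino and Gillis~\cite{BG25} proved that the error bound of Prec-SPA is tight in its dependence on the conditioning. The noise bound they report is still that of Theorem~\ref{thGV}, and we are not aware of a better one.
\end{itemize}
Post-processing SPA~\cite{Ar13}, or preconditioning it with its own output~\cite{GM15}, also gives error $\mathcal{O}(\epsilon\,\kappa(W))$, but the known noise bounds then deteriorate with $\kappa(W)$. Methods based on linear programming~\cite{AGKM,GL14} have guarantees in the $\ell_1$ norm with other measures of conditioning. They are not studied here, and our optimality statements do not apply to them.

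\subsection{Contribution and Outline of the Paper}

In Section~\ref{precsec}, we improve the noise bound of Theorem~\ref{thGV} by a factor of order $r$, without changing the algorithm:
\begin{quote}[Th.~\ref{mainth}]
Under Assumption~\ref{ass1} with $m=r$ and $\epsilon \leq \frac{\sigma_{\min}(W)}{100\sqrt r}$, Prec-SPA recovers the columns of $W$ with error at most $31\,\epsilon\,\kappa(W)$.
\end{quote}
Up to constants, this is the guarantee obtained in~\cite{GV15} for the ideal, and unknown, preconditioner $W^{-1}$. The analyses in~\cite{GV15,GM15} compare the trace and the determinant of $W^TA^*W$. We work instead with the dual solution of~\eqref{SDP}, and show that it is concentrated near the vertices.

In Section~\ref{large}, we prove a bound for larger noise levels, at which $QW$ may be ill-conditioned (Theorem~\ref{genth}). Together with the two examples of Section~\ref{tight}, it gives the worst-case noise thresholds of Prec-SPA:
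\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Noise level & Known guarantee & New guarantee & Failure possible at \\ \hline
$\epsilon/\sigma_{\min}(W)$ & $c\,r^{-3/2}$ \cite{GV15} & $(1-Cr^{-1/6})\,r^{-1/2}$ & $r^{-1/2}$ \\
$\|N\|_2/\sigma_{\min}(W)$ & $c\,r^{-1/2}$ \cite{M16} & $c\,r^{-3/8}$ & $C\,r^{-3/8}$ \\ \hline
\end{tabular}
\end{center}
Here $c$ and $C$ stand for positive absolute constants, and the new guarantees state that the output is $10^{-3}$-pure. The failure in the first row occurs for every linear preconditioning of SPA. The error remains $\mathcal{O}(\epsilon\,\kappa(W))$ up to any fixed fraction of the first threshold when $r$ is large.

In Section~\ref{ldr}, we treat the case $m>r$.

\subsection{Notation}

We write $\|\cdot\|$ for the $\ell_2$ norm of a vector and the spectral norm of a matrix. The $i$th column of $X$ is $x_i$, and the $k$th entry of a vector $f$ is $f(k)$. The vectors $e_1,\dots,e_r$ are the columns of $I_r$, $e$ is their sum, and $e_0=0$. We often use the following fact: if $h \geq 0$, $\|h\|_1 \leq 1$ and $h(k) = 1-\tau$, then $\|h-e_k\|_1 \leq 2\tau$ and $\|h-e_k\| \leq \sqrt2\,\tau$. All our guarantees hold however SPA breaks ties.

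\section{Preconditioning} \label{precsec}

Throughout Sections~\ref{precsec} and~\ref{large}, $\tilde M$ satisfies Assumption~\ref{ass1} with $m=r$.

\subsection{Minimum Volume Ellipsoid and Optimality Conditions}

As in~\cite{GV15}, we use the columns of $W$ as a basis. Let
\[
Z = W^{-1}N, \qquad x_i = h_i+z_i, \qquad V = QW, \qquad u_i = Vx_i = Q\tilde m_i ,
\]
so that SPA is applied to the vectors $u_i$. Let $v_k = Ve_k$ for $0\leq k\leq r$, and let
\[
\delta = \max_i \|z_i\| \leq \frac{\epsilon}{\sigma_{\min}(W)}, \qquad \eta = \delta\,\|V\| .
\]
If $\tilde M$ has rank $r$, then~\eqref{SDP} has a unique optimal solution. Moreover, $Q^TQ$ is that solution if and only if there is a vector $y \geq 0$ such that
\begin{equation} \label{kkt}
\|u_i\| \leq 1 \ \text{ for all } i, \qquad \sum_{i} y_i u_iu_i^T = I_r, \qquad \|u_i\|^2 \geq 1-\gamma \ \text{ whenever } y_i>0,
\end{equation}
with $\gamma=0$; see~\cite{john,BV04}. We take $\gamma=0$ in this section. In Section~\ref{large}, we allow $\gamma>0$ to cover approximate solutions.

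The middle condition in~\eqref{kkt} gives, for any matrix $F$ with $r$ columns and any $f \in \mathbb{R}^r$,
\begin{equation} \label{iso}
\sum_i y_i\|Fu_i\|^2 = \|F\|_F^2, \qquad \sum_i y_i (f^Tx_i)^2 = \|V^{-T}f\|^2 .
\end{equation}
It also gives $y_i \leq \frac{1}{1-\gamma}$ and $\sum_i y_i \leq \frac{r}{1-\gamma}$. For $1 \leq k \leq r$, we have $v_k = u_k - Vz_k$ and $(V^{-T}e_k)^Tv_k=1$, hence
\begin{equation} \label{cols}
\|v_k\| \leq 1+\eta, \qquad \|V^{-T}e_k\| \geq \frac{1}{1+\eta}.
\end{equation}

\subsection{Upper Bounding $\kappa(QW)$}

We start with a form of the strong convexity argument that underlies the analysis of SPA in~\cite{GV14}.

\begin{lemma} \label{convex}
Let the columns of $F$ have norm at most $L$, and let $\alpha \geq 0$ satisfy $\|Fx\| \geq \alpha\|x\|$ for all $x$. If $h \geq 0$ and $\|h\|_1 \leq 1$, then
$\|Fh\|^2 \leq L^2 - \alpha^2(1-\|h\|_\infty)$.
\end{lemma}
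\begin{proof}
The matrix $F^TF-\alpha^2 I$ is positive semidefinite and its diagonal entries are at most $L^2-\alpha^2$, so all its entries are at most $L^2-\alpha^2$. Hence $\|Fh\|^2 \leq L^2-\alpha^2+\alpha^2\|h\|^2$. Finally, $\|h\|^2 \leq \|h\|_\infty$.
\end{proof}

The next lemma shows that a bound on the singular values of $V$ implies a strictly better one.

\begin{lemma} \label{boot}
Let $\delta\sqrt r \leq \frac1{100}$. If the singular values of $V$ belong to $[\frac56,\frac32]$, then they belong to $[\frac1{1.17},\frac1{0.7}] \subset (\frac56,\frac32)$.
\end{lemma}
\begin{proof}
We have $\eta \leq \frac32\delta \leq 0.015$. Let $k(i)$ be the position of a largest entry of $h_i$, and let $d_k = \sum_{i:\,k(i)=k} y_i$. If $y_i>0$, then $\|u_i\|=1$, so Lemma~\ref{convex} and~\eqref{cols} give
\[
(1-\eta)^2 \leq \|Vh_i\|^2 \leq (1+\eta)^2 - \tfrac{25}{36}(1-\|h_i\|_\infty).
\]
Thus $1-\|h_i\|_\infty \leq 9\delta$ and $\|x_i-e_{k(i)}\| \leq (9\sqrt2+1)\delta \leq 14\delta$. Since $\sum_i y_i \leq r$, Equation~\eqref{iso} and the triangle inequality yield
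\begin{equation} \label{diag}
\Big|\, \|V^{-T}f\| - \Big(\sum_k d_k f(k)^2\Big)^{1/2} \Big| \leq 14\,\delta\sqrt r\,\|f\| \leq 0.14\,\|f\| \quad \text{for all } f.
\end{equation}

It remains to estimate $d_k$. Taking $f=e_k$ and using~\eqref{cols}, we get $\sqrt{d_k} \geq \frac1{1.015}-0.14 \geq 0.84$. In the other direction, let $q = v_k/\|v_k\|$. If $y_i>0$ and $k(i)=k$, the unit vector $u_i$ is within distance $21\delta \leq 0.21$ of $v_k$, so $(q^Tu_i)^2 \geq 1-0.21^2$. As $\sum_i y_i (q^Tu_i)^2=1$, this gives $\sqrt{d_k} \leq 1.03$. By~\eqref{diag}, $0.7\|f\| \leq \|V^{-T}f\| \leq 1.17\|f\|$ for all $f$.
\end{proof}

We remove the hypothesis on $V$ by increasing the noise continuously from zero.

\begin{theorem} \label{kappath}
If $\delta\sqrt r \leq \frac1{100}$, then the singular values of $QW$ belong to $[\frac56,\frac32]$, and $\kappa(W^TA^*W) \leq 3$.
\end{theorem}
\begin{proof}
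For $t\in[0,1]$, replace $Z$ with $tZ$ and let $V_t$ be the resulting matrix $V$. Then $C_t = V_t^TV_t$ is the unique maximizer of $\det C$ over the matrices $C \succeq 0$ that satisfy $(h_i+tz_i)^TC(h_i+tz_i) \leq 1$ for all $i$.

The first $r$ columns of $H+tZ$ form a matrix whose smallest singular value is at least $0.99$. Hence the data have rank $r$, and every feasible $C$ satisfies $\tr C \leq 2r$. Since $\delta\sqrt{2r}\leq 1$, it follows that if $C$ is feasible for $t$, then $(1+|t-t'|)^{-2}C$ is feasible for $t'$. The optimal value is therefore continuous in $t$, and every limit point of $C_{t'}$ as $t'\to t$ is optimal for $t$. By boundedness and uniqueness, $t\mapsto C_t$ is continuous.

We have $C_0=I_r$, because~\eqref{kkt} then holds with $y_i=1$ for $i \leq r$ and $y_i=0$ otherwise. The set of $t$ for which the singular values of $V_t$ belong to $[\frac56,\frac32]$ is thus nonempty and closed. It is open in $[0,1]$ by Lemma~\ref{boot}, so it contains $t=1$. Applying Lemma~\ref{boot} again gives $\kappa(C_1) \leq (1.17/0.7)^2 \leq 3$.
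\end{proof}

For comparison, the bound in~\cite{GV15} is $\kappa(W^TA^*W) \leq 40$ for $\epsilon \leq \sigma_{\min}(W)/(8r\sqrt r)$.

\subsection{Robustness of Preconditioned SPA} \label{spanot}

Suppose that SPA has selected $i_1,\dots,i_t$, and that distinct labels $k_1,\dots,k_t \in \{1,\dots,r\}$ have been attached to these indices. We use the following notation:
\begin{itemize}
\item $P_t$ is the projector onto the orthogonal complement of $u_{i_1},\dots,u_{i_t}$;
\item $\mathcal U_t = \{1,\dots,r\}\setminus\{k_1,\dots,k_t\}$ is the set of unused labels;
\item $B_t$ is obtained from $I_r$ by replacing column $k_s$ with $x_{i_s}$, for each $s\leq t$.
\end{itemize}
Let $x$ be supported on $\mathcal U_t$. We have $P_tVx = Vx-\sum_s c_su_{i_s}$, where the coefficients $c_s$ are linear in $x$. With $x' = x-\sum_s c_se_{k_s}$, this reads
\begin{equation} \label{proj}
P_tVx = VB_t\,x', \quad \text{where $x'$ is linear in $x$ and } \|x'\| \geq \|x\| .
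\end{equation}

\begin{theorem} \label{mainth}
Let $\tilde M$ satisfy Assumption~\ref{ass1} with $m=r$ and
\[
\epsilon \leq \frac{\sigma_{\min}(W)}{100\sqrt r}.
\]
Then Prec-SPA returns a $\frac{15\,\epsilon}{\sigma_{\min}(W)}$-pure set. In particular, it recovers the columns of $W$ with error at most $31\,\epsilon\,\kappa(W)$.
\end{theorem}
\begin{proof}
Suppose that, after $t<r$ steps, there are distinct labels with $h_{i_s}(k_s) \geq 1-15\delta$ for all $s \leq t$. We show that the same holds after step $t+1$.

We have $\|x_{i_s}-e_{k_s}\| \leq 23\delta$, so $\|B_t-I_r\| \leq 0.23$. Theorem~\ref{kappath} then gives $\sigma_{\min}(VB_t) \geq 0.64$. By~\eqref{proj}, $\|P_tVx\| \geq 0.64\|x\|$ for $x$ supported on $\mathcal U_t$. Hence $L = \max_{k\in\mathcal U_t}\|P_tv_k\|$ belongs to $[0.64,1.015]$. The used labels satisfy
\[
\|P_tv_{k_s}\| \leq \|V(x_{i_s}-e_{k_s})\| \leq 0.345 \leq L-\tfrac15 .
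\]

One of the first $r$ columns has residual norm at least $L-\eta>0$. So step $t+1$ takes place, and $h = h_{i_{t+1}}$ satisfies $\|P_tVh\| \geq L-2\eta \geq L-3\delta$. Write $h = \lambda h'+(1-\lambda)h''$ with $\lambda\in[0,1]$. Here $h'$ is a probability vector supported on $\mathcal U_t$, and $h''\geq0$ is supported on the used labels with $\|h''\|_1 \leq 1$. Lemma~\ref{convex}, applied to $P_tV(:,\mathcal U_t)$, gives
\[
\|P_tVh'\| \leq L-\frac{0.64^2}{2L}(1-\|h'\|_\infty) \leq L-\frac{1-\|h'\|_\infty}{5}.
\]
Since $\|P_tVh''\| \leq L-\frac15$, we obtain
\[
L-3\delta \leq \|P_tVh\| \leq L-\frac{1-\lambda\|h'\|_\infty}{5}.
\]
Therefore $h(k) \geq 1-15\delta$ for some $k\in\mathcal U_t$, which completes the induction. The error bound follows from~\eqref{err}.
\end{proof}

\section{Larger Noise Levels} \label{large}

To go further, we distinguish the size of individual noise vectors from their ability to make $r$ columns linearly dependent. Define
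\[
\nu = \max_{|\mathcal S|=r}\|Z(:,\mathcal S)\|, \qquad \omega = 1+\delta\sqrt r, \qquad \Lambda = \frac{\omega}{1-\nu}.
\]
Note that $\delta \leq \nu \leq \min(\delta\sqrt r,\|Z\|)$. We fix the constants $\Gamma = 2\cdot10^5$ and $\Gamma_0 = 12800\,\Gamma^3$. We have not optimized them, and the results of this section are of interest for large $r$ only.

\begin{assumption} \label{ass2}
We have $\nu<1$ and $\bar\tau := \Gamma_0\,\delta\Lambda^3 \leq 10^{-3}$. The matrix $Q$ satisfies~\eqref{kkt} for some $y\geq0$, with $0\leq\gamma \leq \min\big(\frac1{100},\frac1{\sqrt r}\big)$.
\end{assumption}

Assumption~\ref{ass2} is in force in all the lemmas of this section. Our goal is to prove that SPA applied to $Q\tilde M$ returns a $\bar\tau$-pure set. The matrix $V$ may now be ill-conditioned. We will show that it contracts only a limited number of directions, and that these affect only a limited number of steps of SPA.

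\subsection{Bounding the Singular Values of $QW$}

We first need a rough bound on the preconditioned noise. As in~\cite{M14,M16}, it is convenient to use the first $r$ noisy columns as a basis.

\begin{lemma} \label{rough}
We have $\eta \leq 10^{-5}$. Consequently, $\|v_k\|^2 \leq 2$ for all $k$ and $\|V\|_F^2 \leq 2r$.
\end{lemma}
\begin{proof}
Let $Z_0 = [z_1,\dots,z_r]$, $B = I_r+Z_0$ and $F = VB = [u_1,\dots,u_r]$. Then $\|B^{-1}\| \leq \frac1{1-\nu}$ and $\|F\|_F^2 \leq r$. The vector $F^{-1}u_i = h_i+B^{-1}(z_i-Z_0h_i)$ has norm at most $1+\frac{2\delta}{1-\nu}$. Both $\gamma$ and $\frac{\delta}{1-\nu}$ are at most $\frac1{100}$, so~\eqref{iso} gives
\[
\|F^{-1}\|_F^2 \leq \frac{r}{1-\gamma}\Big(1+\frac{2\delta}{1-\nu}\Big)^2 \leq r\Big(1+2\gamma+\frac{5\delta}{1-\nu}\Big).
\]
It follows that
\[
\|F\|^2-2 \leq \sum_k\big(\sigma_k(F)-\sigma_k(F)^{-1}\big)^2 = \|F\|_F^2+\|F^{-1}\|_F^2-2r \leq 2\sqrt r+\frac{5r\delta}{1-\nu}.
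\]
Since $V=FB^{-1}$, we conclude that
\[
\eta^2 \leq \frac{\delta\,(2\delta+2\delta\sqrt r+5\delta^2r)}{(1-\nu)^3} \leq 5\,\delta\Lambda^3 \leq 10^{-10}.
\]
The other claims follow from~\eqref{cols}.
\end{proof}

We now assign each column to a vertex. Let $a_i = V^Tu_i$, so that $\delta\|a_i\|\leq\eta$. For $i \leq r$, let $k(i)=i$. For $i>r$, let $k(i)$ be the position of a largest entry of $a_i$. Define
\[
d_k = \sum_{i:\,k(i)=k}y_i, \qquad \phi_i = 1-h_i(k(i)), \qquad T = \Big(\sum_i y_i\phi_i^2\Big)^{1/2}.
\]
Write $x_i = e_{k(i)}+\xi_i+z_i$, and let $\Xi$ be the matrix with columns $\sqrt{y_i}\,\xi_i$. Since $\|\xi_i\|_1 \leq 2\phi_i$,
\begin{equation} \label{Xi}
\|\Xi\|_F \leq 2T \qquad\text{and}\qquad \|\Xi^Tf\| \leq 2T\|f\|_\infty \ \text{ for all } f.
\end{equation}

\begin{lemma} \label{conc}
We have $\|V^{-T}f\| \leq 3\|f\|+\|\Xi^Tf\|$ for all $f$, and $T \leq 1600\,\omega$.
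\end{lemma}
\begin{proof}
Observe that $a_i^Th_i = \|u_i\|^2-a_i^Tz_i$ and $a_i(k) = u_i^Tu_k-a_i^Tz_k$. Hence, if $y_i>0$,
\begin{equation} \label{ai}
a_i^Th_i \geq 1-\gamma-\delta\|a_i\| \qquad\text{and}\qquad a_i(k) \leq 1+\delta\|a_i\| \ \text{ for all } k .
\end{equation}
In particular, $a_i(k(i)) \geq 1-\gamma-\eta$. By~\eqref{iso}, $\sum_i y_ia_i(k)^2 = \|v_k\|^2 \leq (1+\eta)^2$, so $d_k \leq 2$ for all $k$.

The numbers $y_i/2$ belong to $[0,1]$ and sum to at most $r$. Therefore $\sum_i \frac{y_i}2(f^Tz_i)^2$ is at most the sum of the $r$ largest values of $(f^Tz_i)^2$, which is at most $\nu^2\|f\|^2$. By~\eqref{iso} and the triangle inequality,
\[
\|V^{-T}f\| \leq \sqrt2\,\|f\|+\|\Xi^Tf\|+\sqrt2\,\nu\|f\|,
\]
which proves the first claim.

Call $k$ \emph{heavy} if $\|\Xi^Te_k\|>4$. By~\eqref{Xi}, at most $T^2/4$ indices $k$ are heavy. Since $d_k \leq 2$ and $\phi_i \leq 1$, the columns assigned to them contribute at most $T^2/2$ to the sum defining $T^2$.

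Now let $i>r$ be such that $y_i>0$ and $k=k(i)$ is not heavy, and let $l\in\{1,\dots,r\}\setminus\{k\}$. By the first claim,
\[
1 = (V^{-T}e_k)^T(v_k-v_l) \leq 7\,\|v_k-v_l\| .
\]
As $a_i(k) \geq a_i(l)$, both $\|u_i-v_k\|^2$ and $\|u_i-v_l\|^2$ are at most $2+3\eta-2a_i(l)$. Hence $\frac1{49} \leq 4(2+3\eta-2a_i(l))$, which gives $a_i(l) \leq 1-\frac1{400}$. Combining this with~\eqref{ai},
\[
1-\gamma-\delta\|a_i\| \leq (1-\phi_i)(1+\delta\|a_i\|)+\phi_i\big(1-\tfrac1{400}\big),
\]
so $\phi_i \leq 400(\gamma+2\delta\|a_i\|)$. This bound also holds for $i \leq r$, since then $\phi_i=0$.

The columns with $k(i)$ not heavy contribute at least $T^2/2$. Using $\sum_i y_i \leq 2r$ and $\sum_i y_i\|a_i\|^2 = \|V\|_F^2 \leq 2r$, we obtain $T/\sqrt2 \leq 400\sqrt{2r}\,(\gamma+2\delta)$. Hence $T \leq 1600\,\omega$.
\end{proof}

We can now describe the preconditioned matrix.

\begin{theorem} \label{Vth}
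Under Assumption~\ref{ass2}, the matrix $V=QW$ has the following properties:
\begin{enumerate}[(a)]
\item $\|V^{-T}f\| \leq 3\|f\|+\Gamma\omega\|f\|_\infty$ for all $f$;
\item at most $\Gamma^2\omega^2$ singular values of $V$ are smaller than $\frac14$;
\item $\|V\| \leq \Gamma\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{conc} and~\eqref{Xi}. At most $\|\Xi\|_F^2 \leq \Gamma^2\omega^2$ singular values of $\Xi$ exceed one. Hence $\|V^{-T}f\| \leq 4\|f\|$ on a subspace of codimension at most $\Gamma^2\omega^2$, which gives (b).

For (c), we first bound the size of $\mathcal J = \{k : d_k<\frac14\}$. By~\eqref{iso} and~\eqref{cols},
\[
\tfrac34 \leq \|V^{-T}e_k\| \leq \sqrt{d_k}+\Big(\sum_i y_i\big(\xi_i(k)+z_i(k)\big)^2\Big)^{1/2}.
\]
For $k\in\mathcal J$, the last term is at least $\frac14$. Summing its square over $k$ gives $\frac14\sqrt{|\mathcal J|} \leq 2T+\delta\sqrt{2r}$.

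Let $q$ be a unit vector and let $f=V^Tq$, so that $\|f\|_\infty \leq 2$. For each $k$, let $j_k$ minimize $|f^T(e_k+z_i)|$ among the indices $i$ with $k(i)=k$, and let $\mu_k$ be the minimum. The index $i=k$ is a candidate, so $\mu_k \leq |q^Tu_k| \leq 1$. Moreover, by~\eqref{iso} and~\eqref{Xi},
\[
\Big(\sum_k d_k\mu_k^2\Big)^{1/2} \leq \Big(\sum_i y_i\big(f^T(x_i-\xi_i)\big)^2\Big)^{1/2} \leq 1+4T .
\]
Using the first bound on $\mathcal J$ and the second outside $\mathcal J$, we get
\[
\|\mu\| \leq \sqrt{|\mathcal J|}+2(1+4T) \leq 2+6\,\delta\sqrt r+16\,T \leq \Gamma\omega .
\]
The indices $j_1,\dots,j_r$ are distinct, so $\|\mu\| = \|f+[z_{j_1},\dots,z_{j_r}]^Tf\| \geq (1-\nu)\|f\|$. Thus $\|V^Tq\| \leq \Gamma\Lambda$.
\end{proof}

\subsection{Analysis of the Steps of SPA}

Suppose that SPA performs step $t$. Define
\[
\rho_t = \|P_{t-1}u_{i_t}\| = \max_i\|P_{t-1}u_i\|, \qquad q_t = \rho_t^{-1}P_{t-1}u_{i_t}, \qquad \eta_t = \delta\|V^Tq_t\| \leq \eta .
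\]
The vectors $q_t$ are orthonormal, and $1 \geq \rho_1 \geq \rho_2 \geq \cdots$. We choose the label $k_t$ to maximize $q_t^Tv_k$ over $1\leq k\leq r$, and we set
\[
\tau_t = 1-h_{i_t}(k_t), \qquad \Delta_t = \min_{0\leq l\leq r,\ l\neq k_t}\|P_{t-1}(v_{k_t}-v_l)\| .
\]
Recall that $v_0=0$. We will prove the following statement by induction on $t$.
\begin{quote}
$(\mathrm I_t)$ SPA performs at least $t$ steps, the labels $k_1,\dots,k_t$ are distinct, $\tau_s \leq \bar\tau$ for all $s \leq t$, and $\sum_{s\leq t}\tau_s^2 \leq \Gamma^2\omega^2$.
\end{quote}
Clearly, $(\mathrm I_t)$ implies $(\mathrm I_s)$ for $s\leq t$. The first lemma shows that the remaining vertices stay separated after projection.

\begin{lemma} \label{resid}
Assume $(\mathrm I_t)$ with $t<r$, and let $D = \frac1{20\Gamma\Lambda}$.
\begin{enumerate}[(a)]
\item For $k\in\mathcal U_t$ and $l\in\{0,\dots,r\}\setminus\{k\}$, we have $\|P_t(v_k-v_l)\| \geq D$.
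\item At most $74\,\Gamma^2\omega^2$ labels $k\in\mathcal U_t$ satisfy $\|P_tv_k\| \leq \frac1{12}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $B_t = I_r+E+Z'$. Column $k_s$ of $E$ is $h_{i_s}-e_{k_s}$, column $k_s$ of $Z'$ is $z_{i_s}$, and the other columns of $E$ and $Z'$ are zero. By $(\mathrm I_t)$ and the definition of $\nu$,
\[
\|E^Tf\| \leq 2\Gamma\omega\|f\|_\infty \ \text{ for all } f, \qquad \|Z'\| \leq \nu, \qquad \|B_t-I_r\|_F \leq 3\Gamma\omega .
\]

(a) Suppose that $B_t^Tf = \beta e_k$ with $\beta\in\{0,1\}$. This means that $f(k)=\beta$, that $f$ vanishes on the rest of $\mathcal U_t$, and that $f^Tx_{i_s}=0$ for $s\leq t$. We have $(1-\nu)\|f\| \leq \beta+2\Gamma\omega\|f\|_\infty$, hence $\|f\| \leq 3\Gamma\Lambda\|f\|_\infty$. The equation $f^Tx_{i_s}=0$ then gives
\[
|f(k_s)| \leq 2\bar\tau\|f\|_\infty+\delta\|f\| \leq (2\bar\tau+3\Gamma\delta\Lambda)\|f\|_\infty \leq \tfrac12\|f\|_\infty .
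\]
Therefore $\|f\|_\infty=\beta$. The case $\beta=0$ shows that $B_t$ is invertible, so a solution $f$ exists for $\beta=1$. For this solution, let $g=V^{-T}f$. Theorem~\ref{Vth}(a) gives $\|g\| \leq 10\,\Gamma\Lambda$. Since $g$ is orthogonal to $u_{i_1},\dots,u_{i_t}$, we have $g^TP_t(v_k-v_l) = f^T(e_k-e_l) \geq \frac12$, and (a) follows.

(b) At most $36\,\Gamma^2\omega^2$ singular values of $B_t-I_r$ exceed $\frac12$. Together with Theorem~\ref{Vth}(b), this shows that $\|VB_tx\| \geq \frac18\|x\|$ on a subspace of codimension at most $b = 37\,\Gamma^2\omega^2$. Let $\mathcal J$ be the set of labels in (b). By~\eqref{proj}, the vectors supported on $\mathcal J$ contain a subspace of dimension at least $|\mathcal J|-b$ on which $\|P_tVx\| \geq \frac18\|x\|$. Hence
\[
\frac{|\mathcal J|-b}{64} \leq \|P_tV(:,\mathcal J)\|_F^2 \leq \frac{|\mathcal J|}{144},
\]
which implies $|\mathcal J| \leq 2b$.
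\end{proof}

We can now analyze one selection step.

\begin{lemma} \label{step}
Assume $(\mathrm I_{t-1})$ with $t \leq r$. Then SPA performs step $t$, and
\[
k_t\in\mathcal U_{t-1}, \qquad \|P_{t-1}v_{k_t}\| \geq \rho_t-\eta, \qquad \tau_t \leq \frac{32\,\eta_t}{\Delta_t^2} \leq \bar\tau .
\]
\end{lemma}
\begin{proof}
Let $P=P_{t-1}$ and $\rho=\max_i\|Pu_i\|$. By Theorem~\ref{Vth}(c),
\begin{equation} \label{eta}
\eta \leq \Gamma\delta\Lambda = \bar\tau D^2/32 .
\end{equation}
We have $\|Pv_l\| \leq \rho+\eta$ for all $l$. Lemma~\ref{resid}(a) with $l=0$ therefore gives $\rho \geq D-\eta \geq D/2$. So step $t$ is performed, and $\eta \leq \rho/8$.

Let $a=V^Tq_t$. Then $|a^Tx_i| \leq \rho$ for all $i$, and $a^Tx_{i_t}=\rho$. Hence
\[
\|a\|_\infty \leq \rho+\eta_t, \qquad a^Th_{i_t} \geq \rho-\eta_t>0 .
\]
It follows that $\|Pv_{k_t}\| \geq a(k_t) \geq \rho-\eta$. For $s<t$, the equation $a^Tx_{i_s}=0$ gives $|a(k_s)| \leq 2\bar\tau(\rho+\eta)+\eta<\rho-\eta$. Thus $k_t\in\mathcal U_{t-1}$, and $\Delta_t \geq D$ by Lemma~\ref{resid}(a).

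Set $a(0)=0$ and let $l\in\{0,\dots,r\}\setminus\{k_t\}$. Since $a(k_t) \geq a(l)$, both $\|Pv_l-\rho q_t\|^2$ and $\|Pv_{k_t}-\rho q_t\|^2$ are at most
\[
(\rho+\eta)^2+\rho^2-2\rho\,a(l) \leq \rho\,\big(2(\rho-a(l))+3\eta\big).
\]
As $\rho \leq 1$, we get $\Delta_t^2 \leq 8(\rho-a(l))+12\eta$. By~\eqref{eta}, $12\eta \leq \Delta_t^2/2$, so $a(l) \leq \rho-\Delta_t^2/16$. The vector $h_{i_t}$ is a convex combination of $e_0,\dots,e_r$, hence
\[
\rho-\eta_t \leq a^Th_{i_t} \leq (1-\tau_t)(\rho+\eta_t)+\tau_t\big(\rho-\Delta_t^2/16\big).
\]
This gives $\tau_t \leq 32\,\eta_t/\Delta_t^2$, which is at most $\bar\tau$ by~\eqref{eta}.
\end{proof}

To control $\sum_s\tau_s^2$, we bound the number of steps at which $\Delta_s$ is small.

\begin{lemma} \label{count}
Assume $(\mathrm I_t)$ with $t<r$. At most $148\,\Gamma^2\omega^2$ steps $s \leq t$ satisfy $\Delta_s<\frac1{50}$.
\end{lemma}
\begin{proof}
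The steps $s \leq t$ with $\rho_s>\frac1{15}$ are $1,\dots,t_0$ for some $t_0\geq0$. If $t_0<t$, every $l\in\mathcal U_{t_0}$ satisfies $\|P_{t_0}v_l\| \leq \rho_{t_0+1}+\eta \leq \frac1{12}$. Lemma~\ref{resid}(b) then gives $t-t_0 \leq r-t_0 \leq 74\,\Gamma^2\omega^2$. It remains to count the steps $s \leq t_0$.

Say that a label $l$ \emph{drops} at step $s$ if $\|P_{s-1}v_l\|>\frac1{30} \geq \|P_sv_l\|$. These norms are nonincreasing in $s$, so each label drops at most once. For $s \leq t_0$, Lemma~\ref{step} gives
\[
\|P_{s-1}v_{k_s}\|>\tfrac1{15}-\eta, \qquad \|P_sv_{k_s}\| \leq \|V(x_{i_s}-e_{k_s})\| \leq 4\bar\tau+\eta \leq \tfrac1{200}.
\]
So $k_s$ drops at step $s$. If $\Delta_s<\frac1{50}$, the index $l \neq k_s$ attaining $\Delta_s$ also drops at step $s$, because $\frac1{15}-\eta-\frac1{50}>\frac1{30}$ and $\frac1{200}+\frac1{50}<\frac1{30}$. This index is not $0$. It also differs from the other labels $k_{s'}$ with $s' \leq t_0$, which drop at other steps. Hence $l\in\mathcal U_{t_0}$ and $\|P_{t_0}v_l\| \leq \frac1{30}$. Different steps $s$ give different labels $l$, so there are at most $74\,\Gamma^2\omega^2$ such steps by Lemma~\ref{resid}(b).
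\end{proof}

\subsection{Robustness up to the Threshold}

\begin{theorem} \label{genth}
Let $\tilde M$ satisfy Assumption~\ref{ass1} with $m=r$, and suppose that $\nu<1$ and
\[
\bar\tau = \Gamma_0\,\delta\left(\frac{1+\delta\sqrt r}{1-\nu}\right)^3 \leq 10^{-3}.
\]
Then Prec-SPA returns a $\bar\tau$-pure set. The same holds for SPA applied to $Q\tilde M$, for any $Q$ that satisfies~\eqref{kkt} with $\gamma \leq \min\big(\frac1{100},\frac1{\sqrt r}\big)$.
\end{theorem}
\begin{proof}
Since $\nu<1$, the matrix $\tilde M$ has rank $r$ and~\eqref{SDP} has an optimal solution. It suffices to prove $(\mathrm I_r)$. The statement $(\mathrm I_0)$ is trivial. Assume $(\mathrm I_{t-1})$ with $t \leq r$. Lemma~\ref{step} gives all of $(\mathrm I_t)$ except the bound on the sum.

A step $s \leq t$ with $\Delta_s \geq \frac1{50}$ satisfies $\tau_s \leq 80000\,\eta_s = 0.4\,\Gamma\eta_s$. Since the vectors $q_s$ are orthonormal, $\sum_s\eta_s^2 \leq \delta^2\|V\|_F^2 \leq 2\omega^2$. By Lemma~\ref{count} applied to $t-1$, there are at most $148\,\Gamma^2\omega^2+1$ other steps $s \leq t$, and each has $\tau_s \leq 10^{-3}$. Therefore
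\[
\sum_{s\leq t}\tau_s^2 \leq \big(0.32+149\cdot10^{-6}\big)\,\Gamma^2\omega^2 \leq \Gamma^2\omega^2 . \qedhere
\]
\end{proof}

The two upper bounds on $\nu$ give the two guarantees announced in the introduction.

\begin{corollary} \label{corcol}
Let $\tilde M$ satisfy Assumption~\ref{ass1} with $m=r$ and
\[
\epsilon \leq \theta\,\frac{\sigma_{\min}(W)}{\sqrt r}, \qquad \text{where } \theta \leq 1-20\,\Gamma_0^{1/3}\,r^{-1/6}.
\]
Then Prec-SPA returns a $10^{-3}$-pure set, and it recovers the columns of $W$ with error $\mathcal{O}\big(\epsilon\,\kappa(W)/(1-\theta)^3\big)$.
\end{corollary}
\begin{proof}
We have $\nu \leq \delta\sqrt r \leq \theta$, so $\bar\tau \leq 8\Gamma_0\,\delta/(1-\theta)^3$. This is at most $10^{-3}$ because $\delta \leq r^{-1/2}$. Apply Theorem~\ref{genth} and~\eqref{err}.
\end{proof}

\begin{corollary} \label{corspec}
There is an absolute constant $c>0$ with the following property. Let $\tilde M$ satisfy Assumption~\ref{ass1} with $m=r$, and let $\zeta = \|N\|/\sigma_{\min}(W) \leq c\,r^{-3/8}$. Then Prec-SPA returns a $\tau$-pure set with $\tau \leq 10^{-3}$ and $\tau = \mathcal{O}(\zeta+\zeta^4r^{3/2})$.
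\end{corollary}
\begin{proof}
For $c \leq \frac12$, we have $\delta \leq \nu \leq \zeta \leq \frac12$. Hence $\delta\Lambda^3 \leq 8\zeta(1+\zeta\sqrt r)^3 \leq 32(\zeta+\zeta^4r^{3/2}) \leq 32(c+c^4)$, and Theorem~\ref{genth} applies when $c$ is small enough.
\end{proof}

\begin{remark}[Computational cost]
The first-order method analyzed by Todd and Y{\i}ld{\i}r{\i}m~\cite{TY07} finds weights that satisfy~\eqref{kkt}, after rescaling, in $\mathcal{O}(nr^2(\gamma^{-1}+\log r))$ arithmetic operations. The guarantee of Theorem~\ref{genth} can therefore be attained in $\mathcal{O}(nr^{5/2})$ operations, without knowing $\epsilon$ or $\sigma_{\min}(W)$.
\end{remark}

\section{Tightness of the Bounds} \label{tight}

Both examples in this section have $W=I_r$, so that $\sigma_{\min}(W)=\kappa(W)=1$.

\subsection{Column-Wise Noise}

It was observed in~\cite{GV15} that noise of size $\sigma_{\min}(W)$ can make the perturbed columns of $W$ linearly dependent. If the perturbation is spread over all $r$ columns, size $\sigma_{\min}(W)/\sqrt r$ can be enough. This shows that the leading constant in Corollary~\ref{corcol} is optimal for any linear preconditioning.

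\begin{theorem} \label{low1}
For every $r\geq2$, there is a matrix $\tilde M$ of rank $r$ that satisfies Assumption~\ref{ass1} with $W=I_r$ and $\epsilon=1/\sqrt r$, and has the following property. For every matrix $Q$ with $r$ columns, some column of $W$ is at distance at least $1-\frac1r$ from all the columns of $\tilde M$ whose indices are selected by SPA on $Q\tilde M$.
\end{theorem}
\begin{proof}
Take $H=[I_r,\,e/r]$ and $N=[-ee^T/r,\,0]$. The first $r$ columns of $\tilde M$ span the hyperplane orthogonal to $e$, and the last column is $e/r$, so $\tilde M$ has rank $r$. SPA selects linearly independent columns, hence it omits some index $k \leq r$. The $k$th entry of every other column of $\tilde M$ is at most $\frac1r$.
\end{proof}

\subsection{Noise Bounded in Spectral Norm}

In the second example, the noise is far too small to cause a loss of rank. It distorts the ellipsoid until a mixture of two vertices reaches its boundary. The first step of Prec-SPA is always a tie between at least $r$ columns, and we assume here that SPA takes the first maximizer.

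\begin{theorem} \label{low2}
Let $0<\zeta \leq 1$ and $r\zeta^2 \geq 320$. There is a matrix $\tilde M$ satisfying Assumption~\ref{ass1} with $W=I_r$ and $\|N\| \leq \zeta$, and an order of its columns, for which the first column selected by Prec-SPA is at distance at least
\[
\min\Big(\frac12,\ \frac{\zeta^4r^{3/2}}{640^{3/2}}\Big)
\]
from every column of $W$.
\end{theorem}
\begin{proof}
Let $p=\lfloor r\zeta^2/320\rfloor \geq r\zeta^2/640$ and $\tau=\min(\frac12,\zeta p^{3/2})$. We first construct a matrix $V$, and then data for which $V^TV$ solves~\eqref{SDP}.

\emph{The matrix $V$.} Consider the tree with root $0$ in which node $j$ has parent $\pi(j)$, to which it is joined by an edge of length $\ell_j$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
j & 1 & 2 & 3,\,4 & 5,\dots,p+4 \\ \hline
\pi(j) & 0 & 1 & 2 & 1 \\
\ell_j & \frac12 & \frac12-\frac1{4p} & \frac1{4p} & \frac12
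\end{array}
\]
We have $\sum_j 1/\ell_j \leq 6+10p \leq 16p$, hence $\sum_j\lceil16/(\ell_j\zeta^2)\rceil \leq \sum_j 20/(\ell_j\zeta^2) \leq r$. We can therefore partition $\{1,\dots,r\}$ into blocks $\mathcal B_1,\dots,\mathcal B_{p+4}$ with $j\in\mathcal B_j$ and $b_j=|\mathcal B_j| \geq 16/(\ell_j\zeta^2)$. Let $\lambda_j=2/\sqrt{\ell_jb_j} \leq \zeta/2$. With $v_0=0$, define the columns of $V$ by
\begin{align*}
v_j &= v_{\pi(j)}+\sqrt{\ell_j}\,e_j && \text{for } 1\leq j\leq p+4, \\
v_k &= \sqrt{1-1/b_j}\;e_k-\tfrac{\lambda_j}2\,(v_j+v_{\pi(j)}) && \text{for } k\in\mathcal B_j\setminus\{j\}.
\end{align*}
The first line is the usual Euclidean embedding of a tree: $v_j^Tv_{j'}$ is the length of the common part of the paths from the root to $j$ and to $j'$. In particular, $\|v_j\| \leq 1$ for $j\leq p+4$.

\emph{The data.} For each $j \leq p+4$, include the column $e_j$ without noise. For each $k\in\mathcal B_j\setminus\{j\}$, include the three columns
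\[
(1-\zeta/2)\,e_k, \qquad x_k^+=e_k+\lambda_je_j, \qquad x_k^-=e_k+\lambda_je_{\pi(j)} .
\]
The first is the vertex $e_k$ with noise $-\frac\zeta2e_k$. The other two are $(1-\lambda_j)e_k+\lambda_je_j$ and $(1-\lambda_j)e_k+\lambda_je_{\pi(j)}$, each with noise $\lambda_je_k$. Finally, include
\[
x^*=(1-\tau)e_3+\tau e_4+s\,g, \qquad \text{where } g=\frac1{\sqrt p}\sum_{j=5}^{p+4}e_j ,
\]
with noise $s\,g$. We have
\[
\|Vx^*\|^2 = 1-\frac{\tau(1-\tau)}{2p}+s\sqrt p+s^2\|Vg\|^2 .
\]
This is less than one for $s=0$, and at least one for $s=\zeta/2$ because $\tau \leq \zeta p^{3/2}$. Choose $s\in[0,\zeta/2]$ such that $\|Vx^*\|=1$.

The vector $g$ and the vectors $e_k$ with $k>p+4$ are orthonormal. Each noise vector is a multiple of one of them, has norm at most $\zeta/2$, and each direction is used at most three times. Hence $\|N\|^2 \leq \frac34\zeta^2$.

\emph{The ellipsoid.} For $k\in\mathcal B_j\setminus\{j\}$, the vectors
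\[
Vx_k^\pm=\sqrt{1-1/b_j}\;e_k\pm\sqrt{1/b_j}\;e_j
\]
have norm one. It follows that $\|v_k\| \leq 1+\lambda_j\leq 1+\zeta/2$, so all the columns of $V\tilde M$ have norm at most one. Give each $x_k^\pm$ the weight $\frac{b_j}{2(b_j-1)}$, and give all other columns weight zero. The pair $x_k^\pm$ contributes $e_ke_k^T+\frac1{b_j-1}e_je_j^T$ to $\sum_iy_iu_iu_i^T$, so this sum equals $I_r$. Thus~\eqref{kkt} holds with $Q=V$ and $\gamma=0$, that is, $A^*=V^TV$.

If $x^*$ is listed first, Prec-SPA selects it. Its distance to $e_3$ is at least $\tau$, and its distance to any other $e_k$ is at least $1-\tau \geq \tau$.
\end{proof}

Theorem~\ref{low2} shows that neither the exponent $3/8$ nor the term $\zeta^4r^{3/2}$ in Corollary~\ref{corspec} can be improved.

\section{Linear Dimensionality Reduction} \label{ldr}

When $m>r$, we apply Prec-SPA to $U^T\tilde M=(U^TW)H+U^TN$, where $U\in\mathbb{R}^{m\times r}$ has orthonormal columns. This leaves $H$ unchanged and increases neither $\epsilon$ nor $\|N\|$. Purity depends only on $H$, so~\eqref{err} bounds the error in the original space. We only need a lower bound on $\sigma_{\min}(U^TW)$.

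For noise bounded in spectral norm, we let $U$ contain the $r$ leading left singular vectors of $\tilde M$, as in~\cite{GV15,M16}. Then $\|(I_m-UU^T)\tilde M\| \leq \|N\|$. Looking at the first $r$ columns gives $\|(I_m-UU^T)W\| \leq 2\|N\|$, so $\sigma_{\min}(U^TW) \geq \sigma_{\min}(W)-2\|N\|$. Corollary~\ref{corspec} therefore holds for all $m \geq r$, with a smaller constant $c$.

For column-wise noise, this argument is not sufficient, because $\|N\|$ can be as large as $\epsilon\sqrt n$. We use instead the relaxation of the subspace fitting problem studied by Varadarajan et al.~\cite{VVYZ}:
\begin{equation} \label{fit}
\min_{Y} \ \max_i \ \tilde m_i^TY\tilde m_i \quad \text{ such that } \quad 0\preceq Y\preceq I_m, \quad \tr Y=m-r .
\end{equation}

\begin{theorem} \label{rect}
Let $\tilde M$ satisfy Assumption~\ref{ass1} with $m>r$ and $\epsilon \leq \frac{\sigma_{\min}(W)}{101\sqrt r}$. Let the columns of $U$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of an optimal solution $Y$ of~\eqref{fit}. Then the indices returned by Prec-SPA on $U^T\tilde M$ recover the columns of $W$ with error at most $32\,\epsilon\,\kappa(W)$.
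\end{theorem}
\begin{proof}
Let $\theta=\epsilon\sqrt r/\sigma_{\min}(W)$, and let the columns of $U_W$ be an orthonormal basis of $\col(W)$. The matrix $I_m-U_WU_W^T$ is feasible for~\eqref{fit} with value at most $\epsilon^2$. Hence $\|Y^{1/2}w_k\| \leq 2\epsilon$ for all $k$, and
\[
\tr(U_W^TYU_W) \leq \frac{\|Y^{1/2}W\|_F^2}{\sigma_{\min}^2(W)} \leq 4\theta^2 .
\]
By Ky Fan's minimum principle, the $r$ smallest eigenvalues of $Y$ sum to at most $4\theta^2$. The other $m-r$ eigenvalues are at most one and sum to at least $m-r-4\theta^2$, so each of them is at least $1-4\theta^2$. Thus $Y\succeq(1-4\theta^2)(I_m-UU^T)$, which gives
\[
\|(I_m-UU^T)U_W\|^2 \leq \frac{4\theta^2}{1-4\theta^2} \leq 8\theta^2 .
\]
We obtain $\sigma_{\min}(U^TW) \geq \sqrt{1-8\theta^2}\,\sigma_{\min}(W) \geq \frac{100}{101}\sigma_{\min}(W)$. By Theorem~\ref{mainth}, the output is $\frac{15.15\,\epsilon}{\sigma_{\min}(W)}$-pure, and the result follows from~\eqref{err}.
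\end{proof}

\section{Conclusion and Further Work}

We have determined how the noise tolerance of SDP-preconditioned SPA depends on the factorization rank, which answers the question raised in~\cite{GV15}. For column-wise noise, the worst-case threshold is asymptotic to $\sigma_{\min}(W)/\sqrt r$. In this sense, the minimum volume ellipsoid is an asymptotically optimal linear preconditioning for SPA. For noise bounded in spectral norm, the threshold has order $\sigma_{\min}(W)/r^{3/8}$.

Several questions remain. The constants of Section~\ref{large} are very large, so Theorem~\ref{mainth} is the relevant guarantee for the ranks met in applications, and it would be useful to narrow the gap between the two analyses. We do not know whether the correction $r^{-1/6}$ in Corollary~\ref{corcol} has the right order. We also do not know whether some dimensionality reduction preserves the leading constant when $m>r$.

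\end{document}
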